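\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sALG}{\mathbf{ALG}}
\newcommand{\THR}{\mathbf{THR}}
\newcommand{\perf}{\mathrm{perf}}
\newcommand{\para}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\bpara}[1]{\smallskip\noindent\textbf{#1}}

\title{The Optimal Limit Ratio of the\\ Two-Phase Repeated Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Repeated Prophet Inequality of Chatterjee, Mohammadi and Saona, $2n$ adversarial values are shuffled and split into two phases of length $n$. A decision maker (DM), who sees only comparisons, may accept one item per phase. Accepting an item hides the rest of its phase, so an early first choice leaves less information for the second. The best ratio against the sum of the two phase maxima, as $n\to\infty$, was known to lie between $0.495$ and $0.502$.

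We determine this ratio exactly. It is the minimum of an explicit function of one variable, and it equals $0.5007\ldots$. We give an optimal algorithm, which uses two thresholds per phase, and a matching hard instance, which has only two nonzero values. We also determine the optimal limit ratio for every weighting of the phases that gives the second phase weight at most $1/2$.
\end{abstract}

\noindent\emph{Keywords:} Online algorithms; Prophet Inequality; Secretary Problem.

\section{Introduction}

\para{Optimal stopping with samples.}
A DM who must pick one item from a randomly ordered sequence, with no prior information, can secure a fraction $1/e$ of the maximum, and asymptotically no more~\cite{GM66}. Past data helps. Following Azar, Kleinberg and Weinberg~\cite{AKW14}, a line of work models this data as samples shown before the selection starts~\cite{CDFS22,KNR20}. When the samples are a random part of an adversarial list and the DM sees only comparisons, Correa, Cristi, Epstein and Soto~\cite{CCES24} found the optimal ratio for every sampling rate.

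\para{The repeated model.}
Past data is often a by-product of past decisions. A seller who closes a deal early never meets the remaining buyers, and so enters the next sale knowing less. Chatterjee, Mohammadi and Saona~\cite{CMS22} introduced the Repeated Prophet Inequality to capture this trade-off. The DM plays two selection problems in a row, and her only samples for the second are the items she saw in the first.

\para{Previous bounds.}
The algorithm of~\cite{CMS22} runs a secretary rule and then the algorithm of~\cite{CCES24}. It guarantees the ratio $0.495$. The upper bound of~\cite{CMS22} is $0.502$, and comes from the instance with a single nonzero value. Closing the gap is the first open problem of that paper, and we know of no later improvement of either bound. In particular, it was open whether the DM can secure half of what the Prophet gets.

\para{Our contribution.}
We close the gap. In the two-phase comparison model of~\cite{CMS22}, and in the limit $n\to\infty$, we prove the following for an explicit constant $\gamma$.
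\begin{itemize}
\item An algorithm that accepts only the best or the second best item seen so far achieves the ratio $\gamma$.
\item No algorithm achieves more than $\gamma$, even if it is told the list of values beforehand.
\item The constant satisfies $0.5007<\gamma<0.5008$.
\end{itemize}
We also treat the objective of~\cite{CMS22} that weights the phases by $1-\lambda$ and $\lambda$. We find its optimal limit ratio for all $\lambda\in[0,1/2]$. For $\lambda\le 2/5$, we show that the upper bound of~\cite{CMS22} is tight.

\subsection{Further related works}

Rules with two thresholds are classical for the problem of picking one of the two best items~\cite{GM66,GZ66}. Mucci~\cite{Muc73} described the limit of single-choice problems with rank-dependent payoffs by a differential equation. Our Lemma~\ref{lem:one} is a version of his method with an added reward for stopping late. From~\cite{CCES24} we take the idea of comparing the DM with the Prophet on the $k$ best items, for every $k$. Conditioning on the length of the first phase follows~\cite{CMS22}. The name ``repeated prophet inequality'' is also used for regret minimization over many rounds with observed values~\cite{Wan26}, which is a different problem.

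\section{Preliminaries}

\subsection{Model}

\bpara{Repeated Prophet Inequality.}
Let $N=2n$. An instance is a nonzero vector $\bm v$ with $v_1\ge\dots\ge v_N\ge0$. Item $i$ counts as better than item $j$ whenever $i<j$, which breaks ties. The items are arranged by a uniformly random permutation $\sigma$. The first $n$ positions form Phase~1, and the others form Phase~2. When an item arrives, the DM learns only its \emph{relative rank} among all the items she has seen, in either phase. She accepts or rejects it irrevocably. Acceptance ends the phase, and the remaining items of that phase are never shown. An item of relative rank $1$ is a \emph{record}.

\bpara{Value-knowledge.}
In the \emph{value-observed} variant the algorithm may depend on $\bm v$. In the \emph{value-oblivious} variant it may not. In both variants, arrivals reveal only relative ranks. Algorithms know $n$ and may be randomized.

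\bpara{Limit performance.}
Let $\ALG_n^{(i)}(\bm v)$ be the value accepted in Phase~$i$, or zero if there is none. Let $\OPT_n(\bm v)$ be the expected sum of the two phase maxima. For $\rho\in[0,1]$, put
\[
\perf^{\rho}(\sALG)=\liminf_{n\to\infty}\ \inf_{\bm v}\
\frac{\EE\big(\ALG_n^{(1)}(\bm v)+\rho\,\ALG_n^{(2)}(\bm v)\big)}{\OPT_n(\bm v)} .
\]
We call the numerator the \emph{weighted reward}. The \emph{limit performance} of~\cite{CMS22} is the case $\rho=1$. We keep $\rho$ in the proofs because Section~\ref{sec:convex} needs it.

\subsection{Our Contributions}

Throughout, $\eta\in[0,0.08]$ is a parameter, and time is the number of items seen divided by $N$. Suppose that Phase~1 ends at time $t\in[0,1/2]$. Define $L,c,d,s$, all functions of $t$, by
\begin{equation}\label{eq:phase2}
L=t+\tfrac12,\qquad c=\frac{L}{1+\eta L},\qquad
\ln\frac cd+2\eta d=1\ \text{ with } d\in(0,c),\qquad s=\max\{t,d\},
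\end{equation}
and let
\[
H(t)=s\ln\frac cs+\eta s^2 .
\]
Next, define $0<a<b\le1/2$ by
\begin{equation}\label{eq:phase1}
\int_b^{1/2}\frac{1+\rho H'(q)}{q^2}\,dq=\eta,\qquad
\int_a^{b}\frac{1+\rho H'(q)}{q}\,dq+2\eta a=1 .
\end{equation}
Section~\ref{sec:two} shows that these equations have unique solutions, continuous in $\eta$. Finally, let
\begin{equation}\label{eq:gamma}
V_\rho(\eta)=a-\eta a^2+\rho H(a),\qquad
\gamma_\rho=\min_{\eta\in[0,\,0.08]}\frac{V_\rho(\eta)}{1-\eta/2},\qquad \gamma=\gamma_1 .
\end{equation}

\begin{theorem}\label{thm:lower}
There is a deterministic value-oblivious algorithm with limit performance at least $\gamma$. It accepts only items of relative rank $1$ or $2$.
\end{theorem}

\begin{theorem}\label{thm:upper}
No algorithm has limit performance above $\gamma$, even in the value-observed variant.
\end{theorem}

\begin{theorem}\label{thm:number}
We have $0.5007<\gamma<0.5008$.
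\end{theorem}

\subsection{Selected previous results}

We use two standard facts about a uniformly random order of $N$ items; see, e.g.,~\cite{Muc73}. First, the relative ranks $Y_1,\dots,Y_N$ are independent, and $Y_m$ is uniform on $\{1,\dots,m\}$. Second, given $Y_1,\dots,Y_m$ with $Y_m=r$, the $m$-th item is item $j\ge r$ with probability
\begin{equation}\label{eq:rank}
\binom{j-1}{r-1}\binom{N-j}{m-r}\Big/\binom Nm
=\binom{j-1}{r-1}q^r(1-q)^{j-r}+O_j(1/N),\qquad q=\frac mN ,
\end{equation}
uniformly in $m$.

We also need the integral
\[
\Lambda(t)=\int_t^{1/2}\ln\Big(1+\frac1{2q}\Big)\frac{dq}q=\int_0^y\ln(1+e^u)\,du,
\qquad y=\ln\frac1{2t}.
\]
Write $\ln(1+e^u)=\ln2+u/2+\ln\cosh(u/2)$. The Taylor bounds for $\ln\cosh$ give
\begin{equation}\label{eq:Lambda}
0\le \Lambda(t)-\Big(y\ln2+\frac{y^2}4+\frac{y^3}{24}-\frac{y^5}{960}\Big)\le\frac{y^7}{20160}.
\end{equation}
For example, $\Lambda(0.3)=0.42483\ldots$.

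\bpara{Overview of the paper.}
Section~\ref{sec:two} solves the problem on instances with two nonzero values. Section~\ref{sec:alg} shows that one of the resulting algorithms performs at least as well on every instance. Section~\ref{sec:upper} gives the matching upper bound and evaluates $\gamma$. Section~\ref{sec:convex} treats unequal weights.

\section{Performance on Two-Value Instances}\label{sec:two}

In this section, we show that $V_\rho(\eta)$ is the optimal limit weighted reward on the instance
\[
\bm v^\eta=(1-\eta,\eta,0,\dots,0).
\]

\para{Overview of the proof.}
We first remove the hidden items from the picture. We then solve a single phase in which stopping at time $q$ earns a bonus $h(q)$. Phase~2 is the case $h=0$, and its value is $H$. Phase~1 is the case $h=\rho H$.

\subsection{A single phase with a bonus}

Let $\tau\le n$ be the number of items that an algorithm sees in Phase~1. Obtain the order $\pi$ from $\sigma$ by moving positions $\tau+1,\dots,n$ to the end. Then Phase~2 consists of positions $\tau+1,\dots,\tau+n$ of $\pi$.

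\begin{lemma}[Hidden items]\label{lem:hidden}
For every algorithm, $\pi$ is uniform and independent of the algorithm's random seed.
\end{lemma}

\begin{proof}
Fix the seed. The orders $\pi$ and $\sigma$ agree in their first $\tau$ positions. So running Phase~1 on $\pi$ recovers $\tau$, and hence $\sigma$. Thus $\sigma\mapsto\pi$ is a bijection.
\end{proof}

From now on, $Y_m$ denotes the relative ranks of $\pi$. By~\eqref{eq:rank}, on $\bm v^\eta$ an item of relative rank $r$ at time $q$ has conditional expected value $R_r(q)+O(1/N)$, where
\[
R_1(q)=q-\eta q^2,\qquad R_2(q)=\eta q^2,\qquad R_r(q)=0\quad(r\ge3).
\]
We may therefore use the rewards $R_r$, at a total cost of $O(1/N)$.

Let $\ell=M/N\in[1/2,1]$, and let $h\in C^1[0,\ell]$ satisfy $0\le h'\le1$. In the \emph{bonus problem}, stopping at index $m\le M$ pays $R_{Y_m}(m/N)+h(m/N)$, and never stopping pays $h(\ell)$. Define $0<\alpha<\beta\le\ell$ by
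\begin{equation}\label{eq:ab}
\int_\beta^\ell\frac{1+h'(u)}{u^2}\,du=\eta,\qquad
\int_\alpha^\beta\frac{1+h'(u)}{u}\,du+2\eta\alpha=1 .
\end{equation}
Each left-hand side is strictly decreasing in its lower limit and diverges at $0$. At the upper limit, they equal $0\le\eta$ and $2\eta\beta<1$, respectively. So the solutions exist and are unique. Moreover, $1/\beta\le1/\ell+\eta$ and $\ln(\beta/\alpha)\le1$, which gives
\begin{equation}\label{eq:crude}
\beta>0.48,\qquad \alpha>1/6 .
\end{equation}
Put $U=h+Z$, where
\[
Z(q)=\begin{cases}
q^2\int_q^\ell (1+h'(u))\,u^{-2}\,du, & \beta\le q\le\ell,\\[2pt]
q\int_q^\beta (1+h'(u))\,u^{-1}\,du+\eta q^2, & \alpha\le q\le\beta,\\[2pt]
R_1(\alpha)+h(\alpha)-h(q), & 0\le q\le\alpha .
\end{cases}
\]

\begin{lemma}[Value of a single phase]\label{lem:one}
If indices $1,\dots,m$ have passed, the optimal value of the bonus problem is $U(m/N)+O(1/N)$, with an absolute implied constant. The same estimate holds for the rule that accepts records after time $\alpha$ and items of relative rank $2$ after time $\beta$.
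\end{lemma}

\begin{proof}
By~\eqref{eq:ab}, and since $h$ and $R_1$ are nondecreasing, $Z$ is continuous and
\begin{equation}\label{eq:order}
\begin{gathered}
0\le Z\le R_2\le R_1 \ \text{ on }(\beta,\ell],\qquad
R_2\le Z\le R_1\ \text{ on }(\alpha,\beta],\\
R_2\le R_1\le Z\ \text{ on }[0,\alpha].
\end{gathered}
\end{equation}
On these three intervals, differentiation shows that $qU'(q)$ equals $2Z-R_1-R_2$, $Z-R_1$ and $0$, respectively. Hence
\begin{equation}\label{eq:ode}
qU'(q)=-\sum_{r=1}^2\big(R_r(q)-Z(q)\big)^+,\qquad U(\ell)=h(\ell).
\end{equation}
As $R_1+R_2=q$, we get $|U'|\le1$ and $|Z'|\le2$. The sum in~\eqref{eq:ode} vanishes for $q\le1/6$. So $U'$ is Lipschitz with an absolute constant.

Assume $N\ge6$, and write $q=m/N$. The optimal values satisfy $u_M=h(\ell)$ and $u_{m-1}=\Phi_m(u_m)$, where
\[
\Phi_m(y)=\EE\max\{y,\ R_{Y_m}(q)+h(q)\}.
\]
By~\eqref{eq:ode} and $Z\ge0$,
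\[
\Phi_m(U(q))=U(q)-U'(q)/N=U(q-1/N)+O(1/N^2).
\]
Each $\Phi_m$ is $1$-Lipschitz, so these errors add up to $O(1/N)$.

The values of the stated rule satisfy the same recursion, with the maximum replaced by the choice of the rule. This map is also $1$-Lipschitz, and by~\eqref{eq:order} it agrees with $\Phi_m$ at $y=U(q)$. The same estimate follows.
\end{proof}

\subsection{Both phases together}

For $h=0$ and $\ell=L(t)$, equations~\eqref{eq:ab} give $\beta=c(t)$ and $\alpha=d(t)$. Since $t\le L/2<c$, they also give $U(t)=H(t)$. We now check that $\rho H$ is an admissible bonus. Let
\[
\omega(t)=\ln\Big(1+\frac1{2t}\Big)-\frac1{2t+1},
\]
which is a decreasing function of $t>0$.

\begin{lemma}[Value of information]\label{lem:H}
The functions $c,d,s$ are increasing, $d\le L/e$, $d'<0.4$, and $s(t)\le\max\{t,0.3\}$. The derivative $H'(t)$ exists, is jointly continuous in $(t,\eta)$, and satisfies
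\[
0.19-\eta\le H'(t)\le\min\{1/e,\ \omega(t)\}.
\]
\end{lemma}

\begin{proof}
We have $d=ce^{2\eta d-1}\le Le^{-0.84}<0.44L$. Hence $2\eta d\le0.88\,\eta L\le\ln(1+\eta L)$, and so $d\le L/e$. This implies the bound on $s$. Differentiating~\eqref{eq:phase2} gives
\[
\frac{c'}c=\frac c{L^2},\qquad d'=\frac{dc}{L^2(1-2\eta d)}\in(0,0.4).
\]
So $c,d,s$ increase, and there is exactly one $t_0\in(0,1/2)$ with $d(t_0)=t_0$.

The derivative of $y\ln(c/y)+\eta y^2$ in $y$ vanishes at $y=d$. Therefore, on both sides of $t_0$,
\begin{equation}\label{eq:Hprime}
H'(t)=\kappa(s),\qquad\text{where}\quad \kappa(y)=\frac{yc}{L^2}+\ln\frac cy-1+2\eta y .
\end{equation}
This expression is jointly continuous, so the formula also holds at $t_0$.

The function $\kappa$ decreases on $(0,L/2]$, and $s\le L/2$. Thus $H'(t)\le\kappa(d)=dc/L^2\le1/e$. Likewise,
\[
H'(t)\le\kappa(t)=\omega(t)+2\eta t-\frac{\eta t}{1+\eta L}-\ln(1+\eta L)
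\le\omega(t)+\eta t\Big(2-\frac3{1.08}\Big)\le\omega(t),
\]
where we used $\ln(1+\eta L)\ge\eta L/(1+\eta L)$ and $L\ge2t$. Finally, with $z=sc/L^2\le1/2$,
\[
H'(t)=z-1-\ln z-2\ln(1+\eta L)+2\eta s\ \ge\ \ln2-\tfrac12-2\eta(L-t)\ \ge\ 0.19-\eta .\qedhere
\]
\end{proof}

Equations~\eqref{eq:phase1} are thus the case $\ell=1/2$, $h=\rho H$ of~\eqref{eq:ab}. Their solutions are continuous in $\eta$, by strict monotonicity and the continuity of $H'$.

\para{Threshold algorithm.}
For fixed $\rho$, the algorithm $\THR[\eta]$ acts as follows.
\begin{itemize}
\item \textbf{Phase 1.} Accept the first item that is a record after time $a$, or has relative rank $2$ after time $b$. Let $t=\tau/N$ be the time at which the phase ends.
\item \textbf{Phase 2.} Time now runs from $t$ to $t+1/2$. Accept the first item that is a record after time $s(t)$, or has relative rank $2$ after time $c(t)$.
\end{itemize}

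\begin{lemma}[Optimal reward on two-value instances]\label{lem:two}
On $\bm v^\eta$, the optimal weighted reward and the weighted reward of $\THR[\eta]$ both equal $V_\rho(\eta)+O(1/N)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hidden}, given the history of Phase~1, the later relative ranks are still independent and uniform. So Lemma~\ref{lem:one} with $h=0$ applies. The conditional reward of Phase~2 is at most $H(\tau/N)+O(1/N)$, and $\THR[\eta]$ attains this estimate. Up to $O(1/N)$, Phase~1 is therefore the bonus problem with $\ell=1/2$ and $h=\rho H$. Apply Lemma~\ref{lem:one} again, with $U(0)=R_1(a)+\rho H(a)=V_\rho(\eta)$.
\end{proof}

\begin{lemma}[Location of the thresholds]\label{lem:loc}
We have $b>0.48$ and $1/6<a<0.232$. If $\rho\le2/3$, then $a<0.219$.
\end{lemma}

\begin{proof}
The lower bounds are~\eqref{eq:crude}. The function
\begin{equation}\label{eq:J}
J(x)=\int_x^b\frac{1+\rho H'(q)}q\,dq+2\eta x
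\end{equation}
is decreasing, and $J(a)=1$. Let $x\le0.232$. By~\eqref{eq:phase1}, we have $\int_b^{1/2}(1+\rho H')\,dq/q\ge b\eta\ge2\eta x$. Use $H'\le1/e$ below $0.3$ and $H'\le\omega$ above it. This gives
\[
J(x)\le\int_x^{1/2}\frac{1+\rho H'(q)}q\,dq
\le\ln\frac1{2x}+\rho\Big(\frac1e\ln\frac{0.3}x+\Lambda(0.3)-\ln\frac43\Big).
\]
Hence $J(0.232)\le0.76788+0.09457+0.13716<1$. If $\rho\le2/3$, then $J(0.219)\le0.82554+\frac23(0.11578+0.13716)<1$.
\end{proof}

\section{Our Algorithm}\label{sec:alg}

Our algorithm is $\THR[\eta^*]$ for a suitable $\eta^*$.

\para{Issues with the previous approach.}
The analysis of~\cite{CMS22} bounds each phase against its own worst case. But the phases can compensate for each other. An early record in Phase~1 is often not the best item overall, so Phase~1 collects the lower items more often than needed. Phase~2 can then concentrate on the top two.

\para{Overview of the proof.}
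In the limit, the Prophet takes item $j$ with probability $2^{1-j}$. Let $p_j$ be the corresponding weighted probability for $\THR[\eta]$. It suffices to have $p_j\ge2^{1-j}p_1$ for all $j$. For $j\ge3$, we derive this for every $\eta$ from one second-moment inequality. We then choose $\eta$ to handle $j=2$, in such a way that $\bm v^\eta$ is a worst instance for $\THR[\eta]$.

\smallskip
For $0<x\le y$, define $S_{x,y}(q)$ to be $1$ for $q\le x$, to be $x/q$ for $x\le q\le y$, and to be $xy/q^2$ for $q\ge y$. For $y\le\ell\le1$, put
\[
P_j(x,y,\ell)=\int_x^\ell S_{x,y}(q)(1-q)^{j-1}\,dq+\int_y^\ell S_{x,y}(q)\,(j-1)\,q(1-q)^{j-2}\,dq ,
\]
where the second term is zero for $j=1$. Let $T\in[a,1/2]$ be a random variable with $\PP(T>q)=S_{a,b}(q)$ for $q<1/2$.

\begin{lemma}[Acceptance probabilities]\label{lem:p}
Let $p_{j,n}$ be the probability that $\THR[\eta]$ accepts item $j$ in Phase~1, plus $\rho$ times the probability that it does so in Phase~2. For each fixed $j$,
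\[
\lim_{n\to\infty}p_{j,n}=p_j\coloneqq P_j(a,b,\tfrac12)+\rho\,\EE\, P_j\big(s(T),c(T),L(T)\big).
\]
Moreover, $p_j$ is continuous in $\eta$, and $V_\rho(\eta)=(1-\eta)p_1+\eta p_2$.
\end{lemma}

\begin{proof}
Consider a phase with thresholds $1/6<x\le y$ and horizon $\ell$. Let $k_i\in\{0,1,2\}$ be the number of relative ranks that it accepts at index $i$. The phase reaches index $m$ with probability $\prod_{i<m}(1-k_i/i)$. This product telescopes to $S_{x,y}(m/N)+O(1/N)$. Multiply by $\PP(Y_m=r)=1/m$ and by~\eqref{eq:rank}, and sum over $m$ and the accepted ranks $r$. The result is a Riemann sum that converges to $P_j(x,y,\ell)$, uniformly in $x,y,\ell$.

The same product shows that $\tau/N$ converges to $T$ in distribution. Conditioning on $\tau$ gives the formula. It is continuous in $\eta$ because all the thresholds are. The last identity follows from Lemma~\ref{lem:two}.
\end{proof}

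We record two properties of $T$. Since $T>1/6$, we have $c(T)>0.6$. Also, $\PP(T>q)\le a/q$. So, if $g$ is continuous, nondecreasing and zero on $[0,1/4]$, integration by parts gives
\begin{equation}\label{eq:dom}
\EE\,g(T)\le a\Big(\int_{1/4}^{1/2}\frac{g(t)}{t^2}\,dt+2g(\tfrac12)\Big).
\end{equation}

\begin{lemma}[Items below the top two]\label{lem:tail}
For all $\rho\in[0,1]$, $\eta\in[0,0.08]$ and $j\ge3$, we have $p_j\ge2^{1-j}p_1$.
\end{lemma}

\begin{proof}
Define a measure $\mu$ on $[0,1]$ by
\[
\int f\,d\mu=\int_a^{1/2}S_{a,b}(q)f(q)\,dq+\rho\,\EE\int_{s(T)}^{L(T)}S_{s(T),c(T)}(q)f(q)\,dq .
\]
Its total mass is $p_1$, and $p_j\ge\int(1-q)^{j-1}d\mu$. Let $\varphi(q)=(1-q)^2-1/4$. By Jensen's inequality for the convex map $z\mapsto z^{(j-1)/2}$, it suffices to prove $\int\varphi\,d\mu\ge0$.

\para{Phase 1.} Here $\varphi\ge0$. By Lemma~\ref{lem:loc}, this phase contributes at least
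\[
a\int_{0.232}^{0.48}\frac{\varphi(q)}q\,dq
=a\Big[\frac34\ln q-2q+\frac{q^2}2\Big]_{0.232}^{0.48}>0.137\,a .
\]

\para{Phase 2.} Fix $T=t$. On $[s,1/2]$ we have $S_{s,c}(q)=s/q$. On $[1/2,1]$ we have $S_{s,c}(q)\le s/q$ and $\varphi\le0$. Also $1/2\le L\le s+1/2\le1$. Hence
\[
\int_s^LS_{s,c}\,\varphi\,dq\ \ge\ s\int_s^{s+1/2}\frac{\varphi(q)}q\,dq=s\chi(s),
\qquad \chi(s)\coloneqq\frac34\ln\Big(1+\frac1{2s}\Big)+\frac s2-\frac78 .
\]
The function $\chi$ decreases on $(0,1/2]$, since $\chi'(s)=\frac12-\frac{3}{4s(2s+1)}<0$ there. It satisfies
\[
0<\chi(0.3)<0.011,\qquad \chi(0.32)<0,\qquad \chi(\tfrac12)>-0.106 .
\]
By Lemma~\ref{lem:H}, either $s\le0.3$ or $s=t$. So $s\chi(s)\ge-g(t)$, where $g(t)=t\max\{-\chi(t),0\}$. This $g$ is admissible in~\eqref{eq:dom}. We have $2g(1/2)<0.106$, and
\begin{align*}
\int_{1/4}^{1/2}\frac{g(t)}{t^2}\,dt
&\le-\int_{0.3}^{1/2}\frac{\chi(t)}t\,dt+\chi(0.3)\ln\frac{0.32}{0.3}\\
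&=\frac78\ln\frac53-\frac1{10}-\frac34\Lambda(0.3)+\chi(0.3)\ln\frac{16}{15}<0.030 .
\end{align*}
Altogether, $\int\varphi\,d\mu\ge0.137\,a-0.136\,\rho a>0$.
\end{proof}

It remains to control the second best item. Put $D(\eta)=p_2-p_1/2$.

\begin{lemma}[Choice of the parameter]\label{lem:balance}
For every $\rho\in[0,1]$, there is $\eta^*\in[0,0.08]$ with $D(\eta^*)\ge0$ and $\eta^*D(\eta^*)=0$.
\end{lemma}

\begin{proof}
If $D(0)\ge0$, take $\eta^*=0$. Otherwise, by continuity, it suffices to prove $D(0.08)>0$. The definition of $P_j$ gives
\[
\big(P_2-\tfrac12P_1\big)(x,y,\ell)=\int_x^y\frac xq\Big(\frac12-q\Big)dq+\int_y^\ell\frac{xy}{2q^2}\,dq .
\]
In Phase~1, the second integrand is at least the first on $[b,1/2]$, because $b>0.48$. In Phase~2, we integrate and use $1/c-1/L=\eta$. For every $\eta$, we obtain
\begin{equation}\label{eq:D}
D(\eta)\ge a\int_a^{1/2}\Big(\frac1{2q}-1\Big)dq+\rho\,\EE\big(s(T)\xi(T)\big),\qquad
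\xi\coloneqq\frac12\ln\frac cs+s-\Big(1-\frac\eta2\Big)c .
\end{equation}
Since $a<0.232$, the first term exceeds $0.115\,a$.

The expression for $\xi$ decreases in $s\le1/2$ and in $c\ge0.6$. So $\xi(t)$ decreases on $[a,1/2]$. For $\eta=0.08$, at the following three points we have $s=t$, and
\[
\xi(\tfrac13)=0.0092\ldots,\qquad \xi(\tfrac25)=-0.0352\ldots,\qquad \xi(\tfrac12)=-0.0807\ldots .
\]
Thus $s\xi\ge0$ for $t\le1/3$, $s\xi\ge-0.015$ for $t\le2/5$, and $s\xi\ge-0.041$ for $t\le1/2$. Consequently,
\[
\EE\big(s(T)\xi(T)\big)\ge-0.015\,\PP(T>\tfrac13)-0.026\,\PP(T>\tfrac25)\ge-0.11\,a ,
\]
and $D(0.08)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove $\perf^\rho(\THR[\eta^*])\ge\gamma_\rho$ for every $\rho\in[0,1]$. At $\eta=\eta^*$, Lemmas~\ref{lem:tail} and~\ref{lem:balance} give $p_j\ge2^{1-j}p_1$ for all $j$. By Lemma~\ref{lem:p},
\begin{equation}\label{eq:saddle}
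V_\rho(\eta^*)=(1-\eta^*/2)\,p_1+\eta^*D(\eta^*)=(1-\eta^*/2)\,p_1 .
\end{equation}
Hence $p_1\ge\gamma_\rho$.

It remains to pass to the limit uniformly over instances. Let $X_{k,n}=\sum_{j\le k}p_{j,n}$. Let $W_{k,n}\le2$ be the expected number of phases that contain one of the $k$ best items. With $v_{N+1}=0$, the weighted reward and the reward of the Prophet are, respectively,
\[
\sum_{k=1}^N(v_k-v_{k+1})X_{k,n}\qquad\text{and}\qquad\sum_{k=1}^N(v_k-v_{k+1})W_{k,n}.
\]
Fix $K$, and note that $X_{k,n}$ is nondecreasing in $k$. For $N\ge K$, the ratio on every instance is therefore at least
\[
\min\Big\{\min_{k\le K}\frac{X_{k,n}}{W_{k,n}},\ \frac{X_{K,n}}2\Big\}.
\]
For fixed $k$, we have $W_{k,n}\to2(1-2^{-k})$ and $\lim_nX_{k,n}\ge2(1-2^{-k})p_1$. So $\perf^\rho(\THR[\eta^*])\ge(1-2^{-K})p_1$. Letting $K\to\infty$ gives $\perf^\rho(\THR[\eta^*])\ge p_1\ge\gamma_\rho$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

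The upper bound of~\cite{CMS22} uses the instance $\bm v^0$. Optimizing over the family $\bm v^\eta$ gives a tight bound.

\subsection{Characterization of the optimal ratio}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two best items lie in different phases with probability $n/(2n-1)$. So $\OPT_n(\bm v^\eta)\to1-\eta/2$. Lemma~\ref{lem:two} covers algorithms that know the instance. Hence every algorithm satisfies $\perf^\rho(\sALG)\le V_\rho(\eta)/(1-\eta/2)$ for all $\eta\in[0,0.08]$. Thus $\perf^\rho(\sALG)\le\gamma_\rho$ for every $\rho\in[0,1]$.
\end{proof}

\begin{remark}\label{rem:saddle}
Applied to $\THR[\eta^*]$, this bound gives $p_1=\gamma_\rho$. By~\eqref{eq:saddle}, every $\eta^*$ as in Lemma~\ref{lem:balance} attains the minimum in~\eqref{eq:gamma}. So $\bm v^{\eta^*}$ is an asymptotically hardest instance.
\end{remark}

\subsection{Computation of the optimal ratio}

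Let $\rho=1$ and $V=V_1$. By Lemma~\ref{lem:two}, $V$ is a limit of maxima of affine functions of $\eta$, so it is convex. Three evaluations will therefore be enough.

\begin{lemma}[Three values]\label{lem:values}
Up to an error of at most $10^{-5}$,
\[
V(0.03)=0.493299,\qquad V(0.04)=0.490766,\qquad V(0.05)=0.488274 .
\]
\end{lemma}

\begin{proof}
We locate the root $a$ of $J=1$, with $J$ as in~\eqref{eq:J}. Recall that $t_0$ is the unique solution of $d(t_0)=t_0$, that is, of $\ln(c(t_0)/t_0)+2\eta t_0=1$. For $x<t_0$, write
\[
J(x)=\ln\frac1{2x}+2\eta x+I+A-B,
\]
where
\[
I=\int_x^{t_0}\frac{H'(q)}q\,dq,\qquad A=\int_{t_0}^{1/2}\frac{H'(q)}q\,dq,\qquad B=\int_b^{1/2}\frac{1+H'(q)}q\,dq .
\]
We take $x$ from the table below. In all three cases $\eta\le0.05$, $t_0-x<0.06$ and $\ln(t_0/x)<0.23$.

\para{The term $A$.}
For $q\ge t_0$, formula~\eqref{eq:Hprime} reads $H'(q)/q=(\ln c)'+(\ln(c/q)-1)/q+2\eta$. Integrating and using the equation for $t_0$, we get
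\[
A=\Lambda(t_0)-Q+\ln2-1+\eta-\ln(1+\eta),
\]
where
\[
Q=\int_{t_0}^{1/2}\frac{\ln(1+\eta L(q))}q\,dq
=\ln\Big(1+\frac\eta2\Big)\ln\frac1{2t_0}-\sum_{k\ge1}\Big(\frac{-2\eta}{2+\eta}\Big)^k\,\frac{2^{-k}-t_0^k}{k^2}.
\]
This series alternates, and its fourth term is below $10^{-7}$. The error in~\eqref{eq:Lambda} is below $10^{-6}$.

\para{The term $I$.}
Below $t_0$, we have $H'=dc/L^2=e^{2\eta d-1}(1+\eta L)^{-2}$. Hence $H''=2\eta\nu H'$, where $\nu=d'-(1+\eta L)^{-1}\in[-1,0]$. From $d'=H'/(1-2\eta d)$ we get
\[
d''=\frac{H''+2\eta (d')^2}{1-2\eta d}.
\]
Since $-2\eta/e\le H''\le0$ and $0<d'<0.4$, it follows that $|d''|\le\eta$ and $|\nu'|\le2\eta$. Therefore $|H'''|=H'\,|4\eta^2\nu^2+2\eta\nu'|\le3\eta^2$. Replacing $H'$ by its linear interpolant on $[x,t_0]$ turns $I$ into
\[
\tilde I=H'(x)\ln\frac{t_0}x+\big(H'(t_0)-H'(x)\big)\Big(1-\frac{x\ln(t_0/x)}{t_0-x}\Big),
\]
and $|I-\tilde I|\le0.23\cdot3\eta^2\cdot0.06^2/8<10^{-6}$.

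\para{The term $B$.}
Substitute $u=\int_q^{1/2}(1+H'(r))\,r^{-2}dr$. Then $B=\int_0^\eta q(u)\,du$. By Lemma~\ref{lem:H}, $1.14\le1+H'\le1.21$ on $[0.48,1/2]$. So $q(u)$ lies between the values of $1/(2+u/k)$ at $k=1.14$ and $k=1.21$. Hence $B$ lies between the corresponding values of $k\ln(1+\eta/(2k))$. The derivative of this expression in $k$ lies in $[0,\eta^2/(8k^2)]$. Thus $\tilde B=1.17\ln(1+\eta/2.34)$ satisfies $|B-\tilde B|<10^{-5}$.

\smallskip
The formulas above give the following values. The row $x$ is exact, and the other entries are accurate to $2\cdot10^{-6}$. In the last row, $H(x)=d(x)-\eta d(x)^2$.
\[
\begin{array}{l|ccc}
 & \eta=0.03 & \eta=0.04 & \eta=0.05\\ \hline
x & 0.229988 & 0.229377 & 0.228779\\
t_0 & 0.288208 & 0.287328 & 0.286469\\
d(x) & 0.267037 & 0.266331 & 0.265640\\
H'(x) & 0.357971 & 0.354797 & 0.351686\\
H'(t_0) & 0.357204 & 0.353798 & 0.350465\\
\Lambda(t_0) & 0.464666 & 0.467748 & 0.470768\\
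Q & 0.014426 & 0.019247 & 0.024071\\ \hline
\ln(1/(2x))+2\eta x & 0.790380 & 0.797591 & 0.804730\\
\tilde I & 0.080695 & 0.079812 & 0.078953\\
A & 0.143828 & 0.142428 & 0.141054\\
\tilde B & 0.014905 & 0.019831 & 0.024737\\ \hline
x-\eta x^2+H(x) & 0.493299 & 0.490766 & 0.488274
\end{array}
\]
In each column, the signed sum of the middle four entries is within $2\cdot10^{-6}$ of $1$. Adding all errors, $|J(x)-1|\le2.1\cdot10^{-5}$. Both $x$ and $a$ lie below $0.232$, where $|J'|\ge4.2$. So $|a-x|\le5\cdot10^{-6}$. The map $y\mapsto y-\eta y^2+H(y)$ is $1.37$-Lipschitz, so $V(\eta)$ is within $10^{-5}$ of the last row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
First, $\gamma\le V(0.04)/0.98\le0.490776/0.98<0.5008$.

For the lower bound, consider the convex function $E(\eta)=10^6\big(V(\eta)-0.5007(1-\eta/2)\big)$, and write $E_i=E(i/100)$. By Lemma~\ref{lem:values},
\[
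E_3\in[99,120],\qquad E_4\in[70,90],\qquad E_5\in[81,102].
\]
A convex function lies above each secant line outside the interval that defines it. We use this twice.
\begin{itemize}
\item The secant through $0.03$ and $0.04$ is decreasing, and its value at $0.05$ is $2E_4-E_3>0$. So $E>0$ on $[0,0.03]\cup[0.04,0.05]$.
\item The secant through $0.04$ and $0.05$ has values $2E_4-E_5>0$ at $0.03$ and $4E_5-3E_4>0$ at $0.08$. So $E>0$ on $[0.03,0.04]\cup[0.05,0.08]$.
\end{itemize}
Hence $\gamma>0.5007$.
\end{proof}

\begin{remark}
The formula of~\cite{CMS22} for the probability of accepting the best item equals $0.5011\ldots$ at their parameter $0.463$. So the instance with one nonzero value is not a hardest one. For orientation only, quadratic interpolation of our three evaluations suggests $\eta^*\approx0.042$ and $\gamma\approx0.50078$. With this parameter, Phase~1 accepts records after about $46\%$ of its items, and items of relative rank $2$ after about $98\%$.
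\end{remark}

\section{Convex Combination of Phases}\label{sec:convex}

For $\lambda\in[0,1]$, the limit $\lambda$-performance of~\cite{CMS22} is
\[
\perf_\lambda(\sALG)=\liminf_{n\to\infty}\ \inf_{\bm v}\
\frac{(1-\lambda)\,\EE\,\ALG_n^{(1)}(\bm v)+\lambda\,\EE\,\ALG_n^{(2)}(\bm v)}{\OPT_n(\bm v)/2}.
\]
Let $\perf_\lambda$ be its supremum over algorithms. For $\lambda\le1/2$, put $\rho=\lambda/(1-\lambda)$. The upper bound of~\cite{CMS22} is the optimum on $\bm v^0$, which in our notation is $2(1-\lambda)V_\rho(0)$.

\begin{theorem}\label{thm:convex}
For every $\lambda\in[0,1/2]$, in both the value-observed and the value-oblivious variant,
\[
\perf_\lambda=2(1-\lambda)\,\gamma_\rho .
\]
If $\lambda\le2/5$, this value equals $2(1-\lambda)V_\rho(0)$ and is attained by $\THR[0]$.
\end{theorem}

\begin{proof}
We have $\perf_\lambda(\sALG)=2(1-\lambda)\perf^\rho(\sALG)$. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} cover all $\rho\in[0,1]$, which gives the first claim.

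Let $\lambda\le2/5$, so that $\rho\le2/3$. By Remark~\ref{rem:saddle}, it suffices to show $D(0)\ge0$. Since $a<0.219$, the first term of~\eqref{eq:D} exceeds $0.1317\,a$.

For $\eta=0$, we have $c=L$, $d=L/e$ and $t_0=1/(2(e-1))$. Then $\xi(t)=\frac12-(1-\frac1e)L\ge0$ for $t\le t_0$, and $\xi(t)=\frac12\big(\ln(1+\frac1{2t})-1\big)\le0$ for $t\ge t_0$. Apply~\eqref{eq:dom} to $g(t)=t\max\{-\xi(t),0\}$. This gives
\[
\EE\big(s(T)\xi(T)\big)\ge-\frac a2\big(\ln(e-1)-\Lambda(t_0)+1-\ln2\big)>-0.1966\,a,
\]
because $\Lambda(t_0)=0.45503\ldots$. Hence $D(0)\ge(0.1317-\frac23\cdot0.1966)\,a>0$.
\end{proof}

Up to rounding, $\THR[0]$ is the Waiting Algorithm that~\cite{CMS22} designed to catch the best item. So for $\lambda\le2/5$ that algorithm is also optimal for the Repeated Prophet Inequality.

\bpara{Concluding remarks.}
We determined the optimal limit ratio of the two-phase problem whenever Phase~2 weighs no more than Phase~1. Two questions remain open. The first is the range $1/2<\lambda<1$, where the surplus of Phase~1 in Lemma~\ref{lem:tail} need not cover the deficit of Phase~2. The second, also raised in~\cite{CMS22}, is the optimal ratio with three or more phases.

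\begin{thebibliography}{CDFS22}

\bibitem[AKW14]{AKW14}
P.~D. Azar, R.~Kleinberg and S.~M. Weinberg.
Prophet inequalities with limited information.
In \emph{SODA}, pages 1358--1377, 2014.

\bibitem[CCES24]{CCES24}
J.~Correa, A.~Cristi, B.~Epstein and J.~A. Soto.
Sample-driven optimal stopping: From the secretary problem to the i.i.d.\ prophet inequality.
\emph{Mathematics of Operations Research}, 2024. doi:10.1287/moor.2023.1363.

\bibitem[CDFS22]{CDFS22}
J.~Correa, P.~D\"utting, F.~Fischer and K.~Schewior.
Prophet inequalities for independent and identically distributed random variables from an unknown distribution.
\emph{Mathematics of Operations Research}, 2022. doi:10.1287/moor.2021.1167.

\bibitem[CMS22]{CMS22}
K.~Chatterjee, M.~Mohammadi and R.~Saona.
Repeated prophet inequality with near-optimal bounds.
arXiv:2209.14368, 2022.

\bibitem[GM66]{GM66}
J.~P. Gilbert and F.~Mosteller.
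Recognizing the maximum of a sequence.
\emph{Journal of the American Statistical Association}, 61:35--73, 1966.

\bibitem[GZ66]{GZ66}
S.~M. Gusein-Zade.
The problem of choice and the optimal stopping rule for a sequence of independent trials.
\emph{Theory of Probability and Its Applications}, 11:472--476, 1966.

\bibitem[KNR20]{KNR20}
H.~Kaplan, D.~Naori and D.~Raz.
Competitive analysis with a sample and the secretary problem.
In \emph{SODA}, 2020.

\bibitem[Muc73]{Muc73}
A.~G. Mucci.
Differential equations and optimal choice problems.
\emph{Annals of Statistics}, 1(1):104--113, 1973.

\bibitem[Wan26]{Wan26}
K.~Wang.
Optimal no-regret learning for repeated prophet inequality.
arXiv:2609.23265, 2026.

\end{thebibliography}

\end{document}
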